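# Aligning Any Number of Executions in HyperATL\*

Claude

*Autonomous unpublished manuscript*

**Abstract.** HyperATL\* expresses asynchronous hyperproperties by letting a scheduler stutter a fixed number of copies of a system. We ask how the answer depends on that number. Let $\varepsilon_\infty$ be the least tolerance such that, for every $n$, a fair scheduler can keep the outputs of $n$ copies of a finite-state system within that distance of each other. Two copies determine $\varepsilon_\infty$ up to a factor of two, in polynomial time. Our main result is that no algorithm achieves a smaller factor: for outputs in $\{0,1,2\}^d$, where $d$ is a suitable constant, it is undecidable whether $\varepsilon_\infty\le 1$. In particular, there is no computable bound on the number of copies that must be checked. Decidability returns if the system terminates, or if waiting times must be bounded independently of $n$. The latter requirement is equivalent to the existence of a scheduler that observes only its own copy, and deciding it is PSPACE-complete.

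## 1 Introduction

Hyperproperties [9] constrain how the executions of a system relate to one another. A basic example is observational determinism, which requires all executions to produce the same output. For numerical outputs it is natural to allow an error $\varepsilon$. In HyperLTL [8] this reads
$$\forall\pi_1.\,\forall\pi_2.\ \Box\big(\|o_{\pi_1}-o_{\pi_2}\|\le\varepsilon\big).$$
The formula compares outputs at equal times, which is too strict when executions run at different speeds. Beutner and Finkbeiner [4, 5] address this in their logic HyperATL\*. They add an agent $\mathit{sched}$ that may stutter the system, and ask whether it has a strategy that aligns several copies running in parallel. With $n$ copies, the requirement above becomes
$$\mathit{Align}_n(\varepsilon):=[\langle\!\langle \mathit{sched}\rangle\!\rangle\pi_1.\cdots\langle\!\langle \mathit{sched}\rangle\!\rangle\pi_n.]\ \bigwedge_i \mathit{fair}_{\pi_i}\wedge\Box\bigwedge_{i,j}\|o_{\pi_i}-o_{\pi_j}\|\le\varepsilon ,$$
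where $\mathit{fair}_\pi$ says that $\pi$ is not stuttered forever. Their asynchronous observational determinism is $\mathit{Align}_2(0)$.

In the synchronous formula, comparing more than two paths adds nothing. With a scheduler it does. Suppose a system starts with output $1$ and, without changing its output, selects one of the output sequences
$$X=1\,2\,0\,1^\omega,\qquad Y=1\,3\,1^\omega,\qquad Z=1\,2^\omega .$$
Any two of them can be aligned with tolerance $1$: run $Y$ while $X$ or $Z$ waits at $2$, and run $X$ while $Z$ waits at $1$. All three cannot. When $Y$ outputs $3$, both $X$ and $Z$ must be at $2$, so $Z$ is still at $2$ when $X$ later outputs $0$.

In this paper, we ask how many copies one has to check to know that *any* number of executions can be aligned.

**Approximation by Two Copies.** If two copies can be aligned with tolerance $\varepsilon$, then any number can be aligned with tolerance $2\varepsilon$. So for exact observational determinism, two copies are enough. If branching steps never change the output, tolerance $2\varepsilon$ is even achieved by a *local* scheduler, which sees only its own copy and can therefore be deployed with the system.

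**Undecidability.** For positive tolerance, no computable number of copies is enough. We show that it is undecidable whether $\mathit{Align}_n(1)$ holds for all $n$, already for outputs in $\{0,1,2\}^d$ with $d$ fixed. The factor two is thus the exact boundary between polynomial time and uncomputability.

The model has none of the usual sources of undecidability. The copies are identical and do not communicate, the specification is an invariant on pairs of states, and the scheduler can only delay steps. Our proof shows how timing alone can be used to count copies and to discard them.

**Decidable Cases.** The problem becomes decidable if we require a bound, independent of $n$, on how long a copy may wait. Such a bound exists exactly if a local scheduler exists. The unrestricted problem is decidable for terminating systems.

**Contributions.** For finite-state systems, we prove the following:

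- The least tolerance that suffices for all $n$ can be approximated within a factor of two in polynomial time.
- No algorithm approximates it within a smaller factor, even for a fixed finite set of output vectors.
- Alignment with uniformly bounded waiting is equivalent to local scheduling and is PSPACE-complete.
- For terminating systems, the least tolerance is computable.

## 2 Preliminaries

**Systems.** A *system* is a finite Kripke structure $\mathcal K=(S,s_0,\to,o)$ in which every state has a successor and carries an output $o(s)\in\mathbb Z^d$. Outputs are encoded by atomic propositions. The *distance* of states $s,t$ is $\|o(s)-o(t)\|$ in the maximum norm. A system has *silent choices* if $o(s)=o(t)$ whenever $s\to t$ and $s$ has more than one successor. A state is *final* if it is its own only successor. A system is *terminating* if its only cycles are the self-loops at final states.

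**Stuttering.** The transformation of [4] turns $\mathcal K$ into a game structure $\mathcal K_{\mathit{stut}}$. In each step the system selects a move, and then $\mathit{sched}$ decides whether the move is executed. Quantifiers within $[\cdot]$ are resolved in one game, whose players observe all copies.

Hence $\mathcal K_{\mathit{stut}}\models\mathit{Align}_n(\varepsilon)$ iff Scheduler (she) wins the following game against Opponent (he). There are $n$ copies, all initially at $s_0$. In each round:

1. Opponent *proposes* a successor for every copy.
2. Scheduler *accepts* some of the proposals. These copies *move*, possibly along a self-loop. The other copies stay, and their proposals are discarded.

Scheduler wins if any two copies are always at distance at most $\varepsilon$ and every copy moves infinitely often.

We allow strategies to remember rejected proposals, which HyperATL\* strategies cannot do. This does not change the winner. The game is a finite generalized Büchi game, in which Scheduler only needs the current states, the current proposals, and the copy that is next due to move in round-robin order.

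## 3 Tolerances

**Definition 1.** For $n\ge2$, let $\varepsilon_n(\mathcal K)$ be the least $\varepsilon$ with $\mathcal K_{\mathit{stut}}\models\mathit{Align}_n(\varepsilon)$. Let $\varepsilon_\infty(\mathcal K):=\sup_n\varepsilon_n(\mathcal K)$.

Opponent can ignore additional copies, so $\varepsilon_2\le\varepsilon_3\le\cdots$. Each $\varepsilon_n$ is computable and is one of the finitely many distances between states. The sequence is therefore eventually constant. We call the least $n$ with $\varepsilon_n=\varepsilon_\infty$ the *cutoff* of $\mathcal K$.

**Definition 2.** A *local scheduler with tolerance $\varepsilon$* is a strategy for Scheduler on a single copy such that every outcome moves infinitely often and any two outcomes are at distance at most $\varepsilon$ at all times. We write $\varepsilon_{\mathit{loc}}(\mathcal K)$ for the least such $\varepsilon$.

The outcomes of a local scheduler satisfy the synchronous formula from the introduction. Using it independently in every copy shows $\varepsilon_\infty\le\varepsilon_{\mathit{loc}}$.

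**General Invariants.** Tolerance $1$ can express every reflexive and symmetric invariant on pairs of states. In our reductions we therefore only say which states *conflict*.

**Lemma 3.** *For every symmetric, irreflexive conflict relation on a finite set of types, one can assign vectors in $\{0,1,2\}^d$ to the types such that two types are at distance $2$ iff they conflict. Here $d$ is the number of conflicting pairs.*

*Proof.* Use one coordinate per conflicting pair. Give its two types the values $0$ and $2$, and all other types the value $1$. ∎

## 4 Approximation by Two Copies

We align every copy with one reference path, which advances only when all copies are ready.

**Theorem 4.** *For every system, $\varepsilon_2\le\varepsilon_\infty\le2\varepsilon_2$, and $\varepsilon_2$ is computable in polynomial time. If the system has silent choices, then also $\varepsilon_{\mathit{loc}}\le2\varepsilon_2$.*

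The proof is in Appendix A. For systems with silent choices, asynchronous observational determinism can thus always be turned into synchronous observational determinism by a local scheduler.

The assumption on choices is needed. Take $s_0\to t$ and $s_0\to s\to t$, where $t$ is final, $o(s_0)=o(s)=0$ and $o(t)=1$. Then $\varepsilon_2=0$. If $t$ is proposed constantly, a local scheduler accepts it in some round. Proposing $s$ in that round instead gives an outcome with a different output, so $\varepsilon_{\mathit{loc}}=1$.

## 5 Decidable Cases

**Bounded Waiting.** A strategy has *waiting bound* $B$ if every copy moves at least once in any $B$ consecutive rounds. For fixed $n$, a winning Scheduler always has a waiting bound, but it may grow with $n$. If it does not grow, observing the other copies is of no use.

**Theorem 5.** *For a system $\mathcal K$ and a tolerance $\varepsilon$, the following are equivalent:*

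1. *There is a $B$ such that, for every $n$, Scheduler wins with waiting bound $B$.*
2. *There is a local scheduler with tolerance $\varepsilon$.*

*In this case $B=2^{\mathcal O(|S|)}$ suffices. Deciding these conditions is PSPACE-complete. Hardness holds for $\varepsilon=1$ and outputs in $\{0,1,2\}^d$, for a fixed $d$.*

**Terminating Systems.** The configurations won by Opponent form an upward-closed set. In a terminating system this set is a least fixpoint that can be computed.

**Theorem 6.** *For terminating systems, $\varepsilon_\infty$ and the cutoff are computable.*

Both proofs are in Appendix B.

## 6 Lower Bounds for Alignment

We now state our main result.

**Theorem 7.** *There is a constant $d$ such that the following problem is $\Pi^0_1$-complete: given a system $\mathcal K$ with silent choices and outputs in $\{0,1,2\}^d$, does $\mathcal K_{\mathit{stut}}\models\mathit{Align}_n(1)$ hold for all $n$?*

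**Corollary 8.** *No computable function of the system bounds its cutoff. For no constant $c<2$ is there an algorithm that computes, for every system, a number $e$ with $\varepsilon_\infty\le e\le c\,\varepsilon_\infty$.*

*Proof.* A bound on the cutoff would make $\varepsilon_\infty$ computable. On the systems of Theorem 7, either $\varepsilon_\infty\le1$ or $\varepsilon_\infty=2$, and testing $e<2$ would tell which. ∎

The proof of Theorem 7 is in Appendix C. Opponent simulates a counter machine. One copy is a *controller* and the others are *workers*, each representing one unit of a counter. There are three obstacles.

First, Scheduler must be able to punish an incorrect step, although she cannot choose any copy's path. We let all copies travel around a ring. The controller conflicts with states just ahead of and just behind the workers, which forces them to travel with it. An incorrect step opens a gap through which a worker can get out of phase, and Scheduler can then keep it out of phase.

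Second, a counter update must affect exactly one worker, although Opponent may send many workers along the same path. We let Scheduler select at most one of them. Opponent then either keeps the selected worker and loses the rest, or loses the selected worker and tries again. If she selects nobody, he can try again forever at no cost.

Third, Opponent may create many controllers, and each of them must move forever. Scheduler admits them one at a time. We arrange that she can bring every worker ahead of a defeated controller, after which all defeated controllers travel together on an empty part of the ring.

## 7 Related Work

To our knowledge, the dependence of asynchronous alignment games on the number of copies has not been studied.

**Asynchronous Hyperproperties.** Model checking is undecidable for several asynchronous hyperlogics [2, 7, 15]. For AHLTL it is equivalent to truth in second-order arithmetic [20]. These results concern a fixed number of completely known traces. Alignment games [4, 5, 6] give decidable problems for each fixed number of copies, and the undecidability in Theorem 7 arises only from quantifying over that number. For $\varepsilon=0$, the fact that two copies suffice also follows from the treatment of admissible formulas in [4].

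Dumitrescu and Rote [11] showed that aligning a set of given curves can require a larger Fréchet distance than aligning any two of them, by a factor of at most two. The first part of Theorem 4 is an online version of their argument.

**Parameterized Systems.** In the population control problem [3], a controller applies the same action to $n$ copies of an automaton. Whether it wins for all $n$ is decidable, with a doubly exponential cutoff. The stochastic variant is also decidable [10], and cutoffs are known for guarded protocols [12]. Theorem 7 shows that the power to delay copies individually already rules out such results.

Parameterized liveness is undecidable for broadcast protocols [13]. From that work and from Mayr's work on lossy counter machines [16] we take the idea that every simulation error should cost a token. Those models provide exact updates and transfers or resets as primitives. Our contribution is to obtain them from timing alone.

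**Synthesis.** Synthesis from universal HyperLTL is undecidable in general, and games on finitely many paths can be used to refute realizability [14]. Theorem 5 gives a decidable synthesis problem for schedulers and identifies the finite games that characterize it. Local schedulers play a role similar to the padding used against timing leaks [1].

## 8 Conclusion

Two copies determine the tolerance needed for any number of copies up to a factor of two, and no algorithm can do better. Bounded waiting and termination each restore decidability. Our dimension $d$ is large and we have not tried to minimize it. We leave open whether $\varepsilon_\infty$ is computable for scalar outputs, as well as the complexity for terminating systems.

## References

1. J. Agat. Transforming out timing leaks. POPL 2000.
2. J. Baumeister, N. Coenen, B. Bonakdarpour, B. Finkbeiner, C. Sánchez. A temporal logic for asynchronous hyperproperties. CAV 2021.
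3. N. Bertrand, M. Dewaskar, B. Genest, H. Gimbert, A. A. Godbole. Controlling a population. LMCS 15(3), 2019.
4. R. Beutner, B. Finkbeiner. A temporal logic for strategic hyperproperties. CONCUR 2021.
5. R. Beutner, B. Finkbeiner. HyperATL\*: A logic for hyperproperties in multi-agent systems. LMCS 19(2), 2023.
6. R. Beutner, B. Finkbeiner. Verifying asynchronous hyperproperties in reactive systems. arXiv:2512.23344, 2025.
7. L. Bozzelli, A. Peron, C. Sánchez. Asynchronous extensions of HyperLTL. LICS 2021.
8. M. R. Clarkson, B. Finkbeiner, M. Koleini, K. K. Micinski, M. N. Rabe, C. Sánchez. Temporal logics for hyperproperties. POST 2014.
9. M. R. Clarkson, F. B. Schneider. Hyperproperties. J. Comput. Secur. 18(6), 2010.
10. T. Colcombet, N. Fijalkow, P. Ohlmann. Controlling a random population. LMCS 17(4), 2021.
11. A. Dumitrescu, G. Rote. On the Fréchet distance of a set of curves. CCCG 2004.
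12. E. A. Emerson, V. Kahlon. Reducing model checking of the many to the few. CADE 2000.
13. J. Esparza, A. Finkel, R. Mayr. On the verification of broadcast protocols. LICS 1999.
14. B. Finkbeiner, C. Hahn, P. Lukert, M. Stenger, L. Tentrup. Synthesizing reactive systems from hyperproperties. CAV 2018.
15. J. O. Gutsfeld, M. Müller-Olm, C. Ohrem. Automata and fixpoints for asynchronous hyperproperties. POPL 2021.
16. R. Mayr. Undecidable problems in unreliable computations. Theor. Comput. Sci. 297, 2003.
17. A. R. Meyer, L. J. Stockmeyer. The equivalence problem for regular expressions with squaring requires exponential space. SWAT 1972.
18. M. L. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.
19. S. Miyano, T. Hayashi. Alternating finite automata on ω-words. Theor. Comput. Sci. 32, 1984.
20. G. Regaud, M. Zimmermann. The complexity of asynchronous HyperLTL. arXiv:2606.06091, 2026.

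## A Additional Material for Sec. 4

*Proof of Theorem 4.* The game on two copies is a generalized Büchi game of polynomial size, and there are at most $|S|^2$ candidate tolerances. So $\varepsilon:=\varepsilon_2$ is computable in polynomial time. Fix a finite-memory winning strategy $f$ for this tolerance and an infinite path $r_0r_1\cdots$ from $s_0$. A *simulated play* is a play of $f$ in which Opponent steers the second copy, the *reference*, along this path.

**Any number of copies.** Scheduler maintains one simulated play per real copy, with the reference at the same position $r_j$ in all of them. In each round she computes the answer of $f$ to the real proposal in every play.

- If all answers move the reference, she performs the round in all plays.
- Otherwise she performs it only in the plays whose answer does not move the reference. She leaves the other plays unchanged and rejects the proposals for their copies.

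Every round extends some play. If the reference stopped forever, some play would be extended infinitely often without moving it, although $f$ is winning. So all plays are infinite, and every copy moves infinitely often. All copies are within $\varepsilon$ of the reference, hence within $2\varepsilon$ of each other.

**Local scheduler.** The strategy $f$ has a waiting bound $B$, since otherwise Opponent could repeat a cycle in which some copy does not move. Divide time into epochs of $B$ rounds. At the start of epoch $j$, the real copy agrees with a simulated play whose reference is at $r_j$.

The local scheduler follows $f$ until $f$ moves the reference, which happens within the epoch. It appends that round to the simulated play and suspends the simulation until the next epoch. If $f$ also moves the first copy in that round, the real move is made as follows:

- If the move preserves the output, it is accepted at once.
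- Otherwise the current state has only one successor, because choices are silent. The same proposal therefore recurs, and it is accepted in the last round of the epoch.

All other proposals in the rest of the epoch are rejected. At times $jB,\dots,(j+1)B-1$, every outcome is then within $\varepsilon$ of $r_j$. It moves infinitely often because the simulated play does. ∎

## B Additional Material for Sec. 5

### B.1 Proof of Theorem 5

**(1) implies (2).** Fix a horizon $T$ and a winning strategy with waiting bound $B$ for $(2|S|)^T$ copies. We construct one play of this strategy, together with a strategy $g$ for the first $T$ rounds on a single copy. The invariant is that each history of $t$ rounds consistent with $g$ is shared by at least $(2|S|)^{T-t}$ copies.

For each such history, Opponent divides these copies evenly among the at most $|S|$ possible proposals. Scheduler gives the same answer to at least half of each part, and we let $g$ give that answer. This preserves the invariant.

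All histories of $g$ occur together in a play of a winning strategy. So up to time $T$ they are within $\varepsilon$ of each other and respect the waiting bound. For each $T$ there are finitely many strategies with these properties, and the properties are preserved by truncation. König's lemma yields a local scheduler.

**(2) implies (1), and membership in PSPACE.** A *window* is a set of states with pairwise distances at most $\varepsilon$. Call a sequence of windows $C_0C_1\cdots$ *feasible* if Scheduler can keep a single copy in $C_t$ at every time $t$ while moving it infinitely often. Such a strategy is a local scheduler. Conversely, a local scheduler yields a feasible sequence, where $C_t$ collects the states of its outcomes at time $t$.

The feasible sequences are accepted by an alternating Büchi automaton with states $S\times\{0,1\}$, initial state $(s_0,0)$ and accepting states $S\times\{0\}$. Its transition from $(s,b)$ on $C$ is false if $s\notin C$, and otherwise
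$$\bigwedge_{s\to t}\big((t,0)\vee(s,1)\big).$$
The construction of [19] gives an equivalent nondeterministic Büchi automaton with $2^{\mathcal O(|S|)}$ states. Its emptiness can be tested on the fly in polynomial space.

If the language is nonempty, it contains an ultimately periodic word whose prefix and period have length $2^{\mathcal O(|S|)}$. Following this word is a Büchi game of size $2^{\mathcal O(|S|)}$. A positional winning strategy never repeats a position without moving in between, so it has waiting bound $2^{\mathcal O(|S|)}$. Using it in every copy proves (1).

**Hardness.** The following problem is PSPACE-hard: given a complete NFA over $\{0,1\}$, is there an infinite word with no accepted prefix? As in [17], one lets the NFA accept the words that deviate from the computation of a deterministic polynomial-space machine or contain its rejecting state. Accepting configurations repeat forever.

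We build a system with four *sectors*, arranged cyclically. A superscript $+$ refers to the next sector. Each sector has *runner* states with edges
$$h(q)\to g_a(q')\to x_a(q')\to y(q')\to h^+(q')$$
for all NFA transitions $q\xrightarrow{a}q'$. Within a sector, $x_0$-states conflict with $x_1$-states. Each sector also has *clock* states $k_0\to k_1\to k_2\to k_3\to k_0^+$, with the following conflicts:

| Clock state | Conflicts with |
|---|---|
| $k_0$ | $g_0$, $g_1$, all $h(q)$ with $q$ accepting, all runner states of the previous sector |
| $k_1$ | $h$, $y$ |
| $k_2$ | $x_0$, $x_1$ |
| $k_3$ | $g_0^+$, $g_1^+$ |

The initial state leads to $k_0$ and to $h(q_0)$ in sector $0$, and conflicts with all other states. Conflicts depend on NFA states only through acceptance, so Lemma 3 applies with a fixed $d$.

Suppose an infinite word has no accepted prefix. The scheduler accepts the first proposal and then follows a timetable. When the clock is at $k_0$ in sector $i$, the runners that have read the word correctly so far are at $h$ in sector $i$. All other runners are at $h$ in sector $i+2$. For the next letter $a$:

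1. The clock and the runners of sector $i$ move together. Then the runners at $g_{1-a}$ move to $x_{1-a}$.
2. These runners move to $y$ as the clock moves to $k_2$. They continue to $h$ in sector $i+2$.
3. The clock moves to $k_3$. The runners at $g_a$ continue to $h^+$, and those in sector $i+2$ cross that sector.
4. The clock moves to $k_0^+$.

A group crosses a sector by moving to the $g$-states and then sending first the $g_0$-runners and afterwards the $g_1$-runners to $h^+$. No conflict arises, and every outcome moves in every cycle. Each decision depends only on the time and the copy's own state, so this is a local scheduler.

Conversely, take a local scheduler and fix an outcome that becomes a clock. All outcomes leave the initial state in the same round. In the $j$-th cycle, consider the last moment at which the clock is at $k_1$. Choose a letter $a_j$ such that no outcome is then at $x_{a_j}$ in its sector.

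We claim that when the clock reaches $k_0$ after $j$ cycles, every NFA state $q$ reachable on $a_1\cdots a_j$ has an outcome at $h(q)$ in the clock's sector. This holds for $j=0$. For the step, let $a=a_{j+1}$ and $q\xrightarrow{a}q'$, and continue the outcome at $h(q)$ by proposing $g_a(q')$. It moves exactly when the clock moves to $k_1$. It cannot reach $y$ during $k_1$, so by the choice of $a$ it is still at $g_a$ at the end of $k_1$. It stays there during $k_2$, gets no further than $h^+$ during $k_3$, and must be at $h^+(q')$ when the clock reaches $k_0^+$.

Since $k_0$ conflicts with accepting $h$-states, no prefix of $a_1a_2\cdots$ is accepted. ∎

### B.2 Proof of Theorem 6

Fix $\varepsilon$ and view configurations as vectors in $\mathbb N^S$. Let $X_0$ be the set of configurations with two copies at distance greater than $\varepsilon$. Let $\mathit{Pre}(X)$ contain a configuration if it has a non-final copy and Opponent has proposals for which accepting any nonempty set of non-final copies leads into $X$. Let $X_{k+1}$ be the upward closure of $X_k\cup\mathit{Pre}(X_k)$.

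Proposals and accepted sets are vectors indexed by edges, so every $X_k$ is effectively definable in Presburger arithmetic. By Dickson's lemma the sequence stabilizes at some $X$, which we can therefore compute.

Opponent wins from every $X_k$, by induction on $k$. He ignores surplus copies and repeats his proposals until a non-final copy moves. Outside $X$, Scheduler can always move some non-final copy, if there is one, and stay outside $X$. She also accepts all self-loops. As the system is terminating, all copies eventually become final, and she wins.

So $\varepsilon_\infty\le\varepsilon$ iff $X$ contains no configuration with all copies at $s_0$, which is decidable. Once $\varepsilon_\infty$ is known, we find the cutoff by computing $\varepsilon_2,\varepsilon_3,\dots$ ∎

## C Additional Proofs for Sec. 6

**Structure.** We first fix an undecidable problem and construct the system. We then give a strategy for each player. Until the last subsection, Scheduler must prevent two distinct copies from being in conflicting states, and we allow a state to conflict with itself. A strategy of Opponent is *steady* if he changes the proposal for a copy only after that copy has moved.

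### C.1 Token Machines

Fix the *places* $P=\{0,1,2,3\}$. A *token machine* has finitely many locations, an initial location $\ell_0$, and instructions $(\ell,T,p,q,\ell')$ with $p,q\in P$ and $T\subseteq P\setminus\{p\}$. Every location has an outgoing instruction.

A configuration consists of a location and a *marking* $m\in\mathbb N^P$. The instruction above is enabled at $\ell$ if $m(p)\ge1$ and all places in $T$ are empty. It moves one token from $p$ to $q$ and leads to $\ell'$. The next lemma follows the idea of [16].

**Lemma 9.** *From a deterministic two-counter machine $M$ one can construct a token machine with the following properties. If $M$ halts from zero counters, there is an infinite run from $\ell_0$ and some marking with all tokens in place $0$. Otherwise there is no infinite run from any configuration.*

*Proof.* Places $1$ and $2$ are the counters. An increment of $i$ moves a token from $0$ to $i$, and a decrement moves one back. A zero test uses $T=\{i\}$ and $p=q=0$. Each of these is followed by an instruction that moves a token from $0$ to $3$. The halting location $\ell_f\ne\ell_0$ has loops that move a token from $1$, $2$ or $3$ to $0$, and a *restart* $(\ell_f,\{1,2,3\},0,0,\ell_0)$.

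If $M$ halts in $k$ steps, then $2k+1$ tokens suffice to repeat its computation forever. Conversely, an infinite run cannot eventually avoid $\ell_f$, as place $3$ would grow without bound. It cannot eventually stay at $\ell_f$, as place $0$ would. So it restarts infinitely often. After a restart it performs a computation of $M$ from zero counters to $\ell_f$. ∎

### C.2 The System

Fix a token machine. The system has six sectors, indexed by $\mathbb Z_6$. A superscript $+$ again refers to the next sector.

**Workers.** Each sector has the following states and edges, for all $r,s\in P$:
$$h_r\to a_r\to b_r\to c_r\to h_r^+,\qquad\quad h_r\to u_r\to v_r\to x\to y\to w_s\to z_s\to h_s^+ .$$
A worker at $h_r$ represents a token in place $r$. The first path preserves the place and the second can change it. We write $H=\{h_r\mid r\in P\}$, and likewise $A,B,C,U,V,W,Z$.

Within a sector, **every state of $U$ conflicts with every state of $B$, and $x$ conflicts with itself**. There are no other conflicts between worker states.

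**Controllers.** The controller states of a sector are arranged in rows $0,\dots,11$. Row $0$ has one state per location. From location $\ell$, an edge to row $1$ chooses an instruction $(\ell,T,p,q,\ell')$, which the later rows remember. The controller proceeds through rows $1,2,3,4$ and then takes one of two branches, which it also remembers:

- *Commit:* rows $5,9,10,11$, followed by location $\ell'$ in row $0$ of the next sector. On this branch, put $t:=q$.
- *Retry:* rows $6,7,8,9,10,11$, followed by location $\ell$ in row $0$ of the next sector. On this branch, put $t:=p$.

A controller state conflicts with, or *blocks*, the worker states listed in the second column of Table 1. The states in these rows do not conflict with each other.

| Row | Blocked states | Bystander from place $r$ | Mover |
|---|---|---|---|
| 0 | $A,U$ | $h_r$ | $h_p$ |
| 1 | $H,B,V$ | $a_r$ | $u_p$ |
| 2 | $v_p$ | $a_r$ | $u_p$ |
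| 3 | $A,U,C,y$ | $b_r$ | $v_p$ or $x$ |
| 4 | $C,x,W$ | $b_r$ | $v_p$ or $y$ |
| 5 (commit) | $C,y,Z$ | $b_r$ | $w_q$ |
| 6 (retry) | $C,x$ | $b_r$ | $v_p$ |
| 7 (retry) | $C,W$ | $b_r$ | $v_p$, $x$ or $y$ |
| 8 (retry) | $C,V,x,y,Z$ | $b_r$ | $w_p$ |
| 9 | $z_t$ and all $c_s$ with $s\notin T$ | $b_r$ | $w_t$ |
| 10 | $A^+,U^+$ | $b_r$, $c_r$ or $h_r^+$ | $w_t$, $z_t$ or $h_t^+$ |
| 11 | $B,C,W,Z,A^+,U^+$ | $h_r^+$ | $h_t^+$ |

**Table 1.** The controller within one sector. The last two columns give the invariant used in Lemma 10.

**Initial Part.** There are three further states: the initial state $\mathit{init}$, and $\mathit{wait}$ and $\mathit{enter}$. From $\mathit{init}$, a copy becomes a worker by moving to $h_0$ in sector $0$, or a controller by moving to $\mathit{wait}$. The state $\mathit{wait}$ leads to $\mathit{enter}$, which leads to location $\ell_0$ in row $0$ of sector $0$.

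The state $\mathit{enter}$ conflicts with every state, including itself, except for $\mathit{wait}$, the states $H$ of sector $0$, and row $0$ of sector $3$. There are no further conflicts.

### C.3 Opponent's Strategy

**Lemma 10.** *If the token machine has an infinite run from $\ell_0$ with $N$ tokens, all in place $0$, then Opponent has a steady winning strategy for $N+2$ copies.*

*Proof.* Opponent creates two controllers and $N\ge1$ workers. He keeps a current instruction $(\ell,T,p,q,\ell')$ of the run, initially the first. He designates one worker in place $p$ as the *mover*, and the others are *bystanders*. At $h_r$ he proposes $u_r$ for the mover and $a_r$ for bystanders. Until a controller reaches $\mathit{enter}$, he proposes $w_0$ at $y$, so all workers remain in place $0$.

Once the first controller has entered, he plays as follows:

- In row $0$ he proposes the current instruction.
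- In row $4$ he proposes commit if the mover is at $y$, and retry otherwise.
- At $y$ he proposes $w_q$ if the mover is there in row $4$, and $w_p$ if it arrives there in row $7$.

After a commit he uses the next instruction of the run in the next sector, and after a retry the same one. This is settled in row $4$, so he can designate the next mover before any worker reaches $H^+$.

Suppose Scheduler wins a play against this strategy. Some controller is the first to reach $\mathit{enter}$, and it is alone there. At that moment all workers are at $h_0$ in sector $0$. They are still there when it moves to row $0$, which blocks $A$ and $U$.

We claim that from then on the workers are where Table 1 says, and that in row $0$ they represent the current marking of the run. In each round a worker stays or takes its proposed edge, and must end on a state that the controller's new row does not block. This gives each entry from the preceding one, with two exceptions:

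- In row $2$, the bystanders cannot move to $B$ because the mover is at $u_p$.
- In row $9$, no bystander has $r\in T$, because the instruction is enabled.

In row $4$ the mover cannot move at all. So the choice between commit and retry never changes, and the strategy is steady.

The second controller can be at $\mathit{enter}$ only if the first is in row $0$ of sector $3$ and all workers are in sector $0$. By the claim, the workers are then in sector $3$. So the second controller never leaves $\mathit{wait}$, a contradiction. ∎

### C.4 Scheduler's Strategy

Scheduler *walks* a copy by accepting its proposals, and no others, until it reaches a stated target. Each sector is acyclic. A walked worker therefore reaches $H^+$, and a walked controller reaches the next row $0$, whatever Opponent proposes.

A configuration is *$i$-regular* if the following hold:

- One controller, the *active* one, is in row $0$ of sector $i$.
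- Every other controller is at $\mathit{wait}$ or in row $0$ of sector $i+3$.
- Every worker is *held* (in $H$ of sector $i$), *ahead* (in $H$ of sector $i+2$), or *behind* (in $H\cup V$ of sector $i-1$).

The location of the active controller and the places of the held workers form a configuration of the token machine.

**Lemma 11.** *From an $i$-regular configuration with a held worker, Scheduler can force an $(i+1)$-regular configuration without conflicts. Workers change status only by being released (from held to ahead) or dropped (from held to behind). Moreover:*

1. *If no worker is released or dropped, the machine configuration changes by an enabled instruction.*
2. *If no held worker remains, at least one worker was released.*

*Proof.* To *release* a worker, Scheduler walks it to $H$ of sector $i+2$. She does this only in rows $2$, $6$ and $9$, when sector $i+1$ is empty and has no blocked state. She proceeds as follows.

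**Rows 1 and 2.** She moves the active controller and all held workers together, which puts the workers in $A\cup U$. She moves the controller to row $2$ and releases all workers at $u_r$ with $r\ne p$. Their paths in this sector avoid $v_p$ and $B$. If nobody is at $u_p$, then $U$ is now empty and she releases all workers in $A$ as well. In that case she walks the controller to the next row $0$ and continues with the last step below.

**Rows 3 and 4.** She moves the controller and all held workers together, which puts the workers in $B\cup\{v_p\}$. She *selects* one worker at $v_p$ and moves it to $x$. Then she twice moves the controller together with the selected worker. The controller is now in row $5$ or $6$, and the selected worker is in $W$.

**Commit.** The workers still at $v_p$ are dropped and stay there. No later row on this branch blocks $V$.

**Retry.** In row $6$ she releases the selected worker. She moves the controller to row $7$ and walks the workers at $v_p$ to $y$, one at a time. Then she moves them together with the controller, which puts them in $W$.

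**Rows 9 to 11.** She moves the controller to row $9$. She releases the workers at $b_r$ with $r\in T$ and those at $w_s$ with $s\ne t$, whose paths are not blocked. She moves the controller to row $10$, walks the remaining held workers to $H^+$, and walks the controller to row $0$ of sector $i+1$.

**Last step.** She walks the controllers in sector $i+3$ to row $0$ of sector $i+4$. They block only states of these two sectors, which contain no workers. She then walks the workers ahead to $H$ of sector $i+3$, and the workers in sector $i-1$ to $H$ of sector $i$. The workers they pass rest in $H\cup V$, so there is no conflict. The configuration is now $(i+1)$-regular.

For (1), suppose nobody is released or dropped. Then some worker took $u_p$ and none took another state of $U$. Opponent committed, since otherwise the selected worker is released. No second worker took $u_p$, since it would be dropped. The selected worker took $w_q$, and no other worker came from a place in $T$. As $p\notin T$, the instruction was enabled and was executed correctly.

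For (2), either all held workers are released in row $2$, or there is a selected worker, which is never dropped. ∎

**Lemma 12.** *If the token machine has no infinite run from any configuration, Scheduler wins for every number of copies.*

*Proof.* Call a configuration *$j$-quiet* if all workers are in $H$ of sector $j$, and every controller is at $\mathit{wait}$ or in row $0$ of sector $j+3$. Accepting all initial proposals gives a $0$-quiet configuration.

From a $j$-quiet configuration, Scheduler can *rotate* to a $(j+1)$-quiet one. She walks every controller on the ring across one sector, and then every worker. A rotation is conflict-free and moves every copy that is not at $\mathit{wait}$. It therefore suffices to show that she can get from a quiet configuration with a waiting controller to a quiet configuration with fewer waiting controllers. Once none is waiting, she rotates forever.

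She rotates until the configuration is $0$-quiet and walks one controller through $\mathit{enter}$ to row $0$. The result is $0$-regular, with all workers held. She then repeats the following, starting each time from an $i$-regular configuration:

- If some worker is held, she applies Lemma 11.
- If none is held but some are behind, she walks those to $H$ of sector $i$, where they become held.

The machine has no infinite run. By Lemma 11(1), the number of held workers therefore decreases after finitely many applications, and eventually reaches zero. By Lemma 11(2), a worker is released each time it reaches zero. Workers that are ahead remain ahead. So eventually all workers are ahead, in an $i$-regular configuration for some $i$.

Now she walks the controllers in sector $i+3$ to row $0$ of sector $i$. They block no state of sector $i+2$, where all workers are. Finally she walks the workers to $H$ of sector $i+3$. This configuration is $(i+3)$-quiet. ∎

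### C.5 Lower Bound Proof

*Proof of Theorem 7.* Each formula $\mathit{Align}_n(1)$ can be model checked, so the problem is in $\Pi^0_1$. Non-halting of two-counter machines from zero counters is $\Pi^0_1$-complete [18]. By Lemmas 9, 10 and 12, we have a conflict game in which Scheduler wins for all $n$ if $M$ does not halt, and Opponent has a steady winning strategy for some $n$ otherwise. We bring it into the required form in three steps.

**Removing Self-Conflicts.** Each self-conflicting state $s$, namely $\mathit{enter}$ or one of the states $x$, has a single successor $s'$. Replace its edge by $s\to s^0\to s'$ and $s\to s^1\to s'$. The states $s,s^0,s^1$ conflict pairwise, but none conflicts with itself. All other conflicts are inherited from the original states.

Whenever a copy reaches $s$, Scheduler inserts a round that moves it on. Her strategy never puts two copies on $s$, so she still wins.

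Opponent identifies the three states and follows his old strategy, proposing $s^0$ at $s$. Consider the first moment at which two copies are in the same triple. One of them has just arrived at $s$. If the other is at $s^0$, they conflict. Otherwise he proposes $s^1$ for the newcomer and $s^0$ for the other, forever, and neither can move without a conflict. If there is no such moment, the play projects to a play of his old strategy without self-conflicts. That play has a conflict or a copy that stops moving, and both carry over. The new strategy is steady.

**Making Choices Silent.** For each state $s$ with several successors, subdivide every outgoing edge by a new state with the same conflicts as $s$. Scheduler accepts each such step in an extra round as soon as it is available. Opponent identifies the new states with $s$ and selects the edge that his strategy proposes. He is now bound to this choice, but a steady strategy would not have changed it. So both winning strategies carry over.

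**Assigning Outputs.** The *type* of a state is obtained by forgetting the machine locations, and a subdividing state has the type of its source. Since $P$ is fixed, the set of types and their conflict relation do not depend on $M$. Lemma 3 gives outputs in $\{0,1,2\}^d$ for a constant $d$, such that avoiding conflicts means keeping distance at most $1$. The resulting system has silent choices, and it satisfies $\mathit{Align}_n(1)$ for all $n$ iff $M$ does not halt. ∎
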